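\documentclass[pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wd}{W_{\rm diss}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal-order Jarzynski estimator with deterministic virtual trajectories for general potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jarzynski estimators compute a partition function from the work done along simulated nonequilibrium trajectories. With Langevin trajectories of duration $\tau$, the dissipated work decays only as $\tau^{-1}$. Ishida and Hasegawa reached $\tau^{-2}$ with deterministic Hamiltonian trajectories, but only for harmonic potentials. In this paper, we show that their dynamics has a positive error floor already for a double well, and we remove the floor with one virtual momentum and a position-dependent virtual mass. The resulting estimator is unbiased and needs no learned or precomputed flow field. For Boltzmann factors with $s\ge1$ derivatives on a torus of dimension $N\ge2$, its variance and dissipated work are $O(\tau^{-(2s+N)/(N-1)})$. We prove that no estimator which explores the potential along a path of length $O(\tau)$ has a larger exponent. For smooth potentials, including multimodal ones on $\R^N$, the work on every trajectory converges to the free energy difference faster than any power of $\tau$. The convergence is stretched exponential for all the model systems considered by Ishida and Hasegawa.
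\end{abstract}

\maketitle

\section{Introduction}

Nonequilibrium statistical mechanics supplies some of the most widely used algorithms for the partition function
\begin{equation}
Z=\int e^{-U(q)}\,\dd q
\end{equation}
of a potential $U$, where the inverse temperature is set to one. In physics $-\log Z$ is the free energy, and in Bayesian inference $Z$ is the evidence of a model. In both fields, $U$ is easy to evaluate at a point while the integral is hard.

The Jarzynski equality \cite{Jarzynski1997,Jarzynski1997b,Neal2001} turns this integral into an average over trajectories. A system starts in equilibrium with a potential $U_{\rm init}$, which is changed into the target $U_{\rm end}$ during a time $\tau$. If $Z_0$ and $Z_1$ are the two partition functions, the work $W$ satisfies
\begin{equation}
\av{e^{-W}}=Z_1/Z_0=e^{-\Delta F}.
\end{equation}
Writing $\sigma\coloneqq W-\Delta F$, we measure the quality of the estimator $e^{-W}$ by the dissipated work and by the relative variance,
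\begin{equation}
\Wd\coloneqq\av{\sigma},\qquad \V\coloneqq\av{(e^{-\sigma}-1)^2}.
\end{equation}

The overdamped Langevin dynamics with fixed mobility cannot make $\Wd$ decay faster than $\tau^{-1}$ between two different distributions \cite{Aurell2012}. Accordingly, the general guarantee of Ref.~\cite{Guo2025} asks for a duration of order $\varepsilon^{-2}$ to reach a relative error $\varepsilon$. Many methods try to do better. An escorting flow field gives zero variance if it solves a continuity equation for the target \cite{Vaikuntanathan2008}, and such fields are known explicitly for translations and dilations \cite{Deffner2014}. Other methods learn a flow \cite{Cao2022}, a counterdiabatic Hamiltonian \cite{CohnGordon2026}, or the evolving density \cite{Lee2026}, or they add jumps between known basins \cite{Carbone2026}. Their gain depends on how accurately this additional input is known.

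Ishida and Hasegawa \cite{Ishida2021} took a different route. Their Hamiltonian Jarzynski estimator (HJE) adds a virtual momentum and follows deterministic trajectories, with no flow field. Their main result is that, for the transport and scaling of harmonic potentials, $\Wd$ is $O(\tau^{-2})$ and vanishes at special durations. For anharmonic targets they gave numerical evidence and approximate arguments.

In this paper, we prove acceleration by deterministic virtual trajectories for general potentials and find its optimal order. The idea is to let the virtual mass equal the Boltzmann factor and to guide the particle along an irrational direction on a torus. The motion at a frozen protocol is then ergodic and quasiperiodic, so the adiabatic expansion can be carried to any order.

Our analysis first shows that a change of dynamics is necessary, because the HJE has an error floor that no duration, protocol, or mass schedule removes (Proposition~\ref{prop:floor}). For the new estimator and targets with $s$ derivatives in dimension $N\ge2$, both $\Wd$ and $\V$ decay with the exponent
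\begin{equation}
\label{eq:kappa}
\kappa\coloneqq\frac{2s+N}{N-1}
\end{equation}
(Theorem~\ref{thm:upper}), and this exponent is optimal (Theorem~\ref{thm:lower}). For smooth targets the decay is faster than any power, and it is stretched exponential for Gevrey targets (Theorem~\ref{thm:smooth}). Finally, for bounded potentials with summable Fourier coefficients, second order holds with a constant independent of $N$ (Theorem~\ref{thm:dimfree}).

\section{Method}
\label{sec:method}

We work on the torus $\T^N=\R^N/\mathbb{Z}^N$, with Boltzmann factors $\rho_0$ and $\rho_1$ for the initial and target states. A problem on $\R^N$ is brought to this form by $q_j=\tan\pi x_j$ and
\begin{equation}
\label{eq:compact}
\rho_1(x)=e^{-U_{\rm end}(q)}\prod_{j=1}^N\pi(1+q_j^2),
\end{equation}
and likewise for $\rho_0$. This preserves the partition functions. The operator $\partial_{x_j}=\pi(1+q_j^2)\partial_{q_j}$ preserves the Schwartz class. Hence $\rho_1$, extended by zero to the points at infinity, is in $C^\infty(\T^N)$ whenever $e^{-U_{\rm end}}$ is a Schwartz function.

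For real $s\ge1$ and $M\ge1$, let $\mathcal C(s,M)$ be the set of functions $\varphi$ on $\T^N$ that are positive almost everywhere and satisfy
\begin{equation}
\|\varphi\|_{C^s}\le M,\qquad \int\varphi\,\dd x\ge 1/M .
\end{equation}
Here $\|\cdot\|_{C^s}$ is the usual norm, of H\"older type when $s$ is not an integer. We always assume that $\rho_0$ and $\rho_1$ are $C^1$ and positive almost everywhere, and we write $f_i=\rho_i/Z_i$. No assumption is made on convexity or on the number of wells.

The protocol interpolates the Boltzmann factors, as in the arithmetic path of Ref.~\cite{Chehab2023}. With $\lambda=t/\tau$, we set
\begin{equation}
\label{eq:protocol}
\rho(x,\lambda)=e^{-U(x;t)}\coloneqq[1-\Lambda(\lambda)]\rho_0(x)+\Lambda(\lambda)\rho_1(x),
\qquad Z_\lambda\coloneqq\int\rho\,\dd x .
\end{equation}
The ramp is $\Lambda(\lambda)\propto\int_0^\lambda e^{-1/[u(1-u)]}\dd u$, normalized by $\Lambda(1)=1$. All its derivatives vanish at both ends.

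We now add a single virtual momentum $p>0$, conjugate to displacement along a fixed vector $\omega\in\R^N$. Where $\rho>0$, the Hamiltonian and the equations of motion are
\begin{equation}
\label{eq:hamiltonian}
H(x,p;t)\coloneqq\frac{p}{\rho(x,t/\tau)},\qquad
\frac{\dd x}{\dd t}=\omega\,\frac{\partial H}{\partial p}=\frac{\omega}{\rho},\qquad
\frac{\dd p}{\dd t}=-\partial_\omega H,
\end{equation}
with $\partial_\omega=\omega\cdot\nabla_x$. Thus $\rho$ acts as a virtual mass, and the particle crosses barriers quickly and lingers in wells. Since $\int_0^\infty e^{-H}\dd p=\rho$, the Hamiltonian has the required partition function.

Along a trajectory, $\dd H/\dd t=H\,\partial_tU$. Therefore $H(\tau)=e^{W}H(0)$, where
\begin{equation}
W\coloneqq\int_0^\tau\partial_tU(x(t);t)\,\dd t
\end{equation}
is the usual work. In equilibrium $H(0)$ is a standard exponential variable independent of the initial position $x_0$, and $x(t)$ does not depend on it. The momentum can therefore be averaged out of the Hamiltonian Jarzynski weight exactly:
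\begin{equation}
\big\langle e^{-[H(\tau)-H(0)]}\,\big|\,x_0\big\rangle=\int_0^\infty e^{-E}e^{-E(e^W-1)}\dd E=e^{-W}.
\end{equation}
We use this conditional average as the estimator.

It is convenient to parametrize the trajectory by the distance $\ell$ traveled along $\omega$. Starting from $x_0\sim f_0$ and $\lambda=W=0$, we solve
\begin{equation}
\label{eq:KJE}
x(\ell)=x_0+\ell\omega,\qquad
\frac{\dd\lambda}{\dd\ell}=\frac{\rho(x,\lambda)}{\tau},\qquad
\frac{\dd W}{\dd\ell}=-\frac{\partial_\lambda\rho(x,\lambda)}{\tau}
\end{equation}
up to the first value $\ell=L$ at which $\lambda=1$, and return $e^{-W}$ with $W=W(L)$. These equations remain regular where $\rho$ vanishes, and we take them as the definition. Since $x(\ell)$ is a Kronecker flow, we call the method the Kronecker Jarzynski estimator (KJE). It uses only the values of $\rho_0$ and $\rho_1$ at the current position. The natural measure of its cost is $L$, and we will show that $L=O(\tau)$.

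We use two rules for the direction, neither of which depends on the target. The \emph{fixed direction} is the unit vector along $(1,2^{1/N},\dots,2^{(N-1)/N})$. Before normalization, $k\cdot\omega$ is a nonzero algebraic integer for every $k\in\mathbb Z^N\setminus\{0\}$. Its $N$ conjugates are $O(|k|)$ and their product is a nonzero integer, so
\begin{equation}
\label{eq:dioph}
|k\cdot\omega|\ge c\,|k|^{-(N-1)} .
\end{equation}
The \emph{random direction}, defined for $N\ge2$, is uniform in the unit ball conditioned on
\begin{equation}
\label{eq:randomdir}
|k\cdot\omega|\ge c_N|k|^{-N}+\tau^{-1}(K/|k|)^{1/2}\quad\text{for all }0<|k|\le K,
\qquad K\coloneqq(c_N\tau)^{1/(N-1)} .
\end{equation}
The constant $c_N>0$ is chosen so small that this condition has probability at least $1/2$ for all $\tau$ (Appendix~\ref{app:upper}). For the random direction, $\av{\cdot}$ includes the average over $\omega$.

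Several ingredients come from earlier work. The field $\omega/\rho$ for a static density is one of the deterministic samplers of Neklyudov, Bondesan, and Welling \cite{Neklyudov2021}. A non-Newtonian kinetic energy was used for sampling and Jarzynski reweighting in Ref.~\cite{VerSteeg2021}, and adiabatic switching goes back to Ref.~\cite{Watanabe1990}. Our expansion and its optimal truncation follow the averaging method of Neishtadt \cite{Neishtadt1984} and Sim\'o \cite{Simo1994}. Randomizing over a set of good directions adapts an idea from randomized lattice rules \cite{Kritzer2019}, and our lower bound adapts Bakhvalov's argument \cite{Bakhvalov1959} from points to curves.

We also note the relation to quadrature. Weighted averages along Diophantine orbits are known to converge faster than any power, and even stretched exponentially \cite{Das2018,Duignan2022,Tong2022}. For deterministic curves of length $L$, the optimal worst-case error on Sobolev classes is $L^{-s/(N-1)}$ \cite{Ehler2019}, which corresponds to the exponent $2s/(N-1)<\kappa$ for the squared error. Those results concern linear averages of a fixed integrand. Ours concern the work of a driven process, which also carries the initial equilibrium distribution to the final one.

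\section{Theoretical analysis}

We bound $\Wd$ and $\V$ directly, without a Gaussian or near-equilibrium approximation. They are related by
\begin{equation}
\label{eq:compare}
\tfrac12\av{|e^{-\sigma}-1|}^2\le\Wd\le e^{\sup\sigma}\,\V
\end{equation}
whenever $\av{e^{-\sigma}}=1$. The left inequality is Pinsker's, since $\Wd$ is the relative entropy of the law of the trajectories with respect to the same law weighted by $e^{-\sigma}$. The right one follows from $y-1-\log y\le(y-1)^2/y$ with $y=e^{-\sigma}$. Below, $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Error floor of the HJE}

The HJE uses $H=U(q;t)+|p|^2/[2m(t)]$ on $\R^{2N}$. Its work is $H(\tau)-H(0)$, and its $\Delta F$ includes the known contribution of the mass. Let $\Theta_0(\xi)$ and $\Theta_1(\xi)$ be the equilibrium averages of $e^{i\xi U_{\rm init}}$ and $e^{i\xi U_{\rm end}}$ in their respective ensembles.

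\begin{proposition}
\label{prop:floor}
For every duration, protocol, and mass schedule for which the Hamiltonian flow is globally defined, the HJE satisfies
\begin{equation}
\label{eq:floor}
\min(\V,2\Wd)\ge\sup_{\xi\in\R}\frac{\big(|\Theta_1(\xi)|-|\Theta_0(\xi)|\big)^2}{(1+\xi^2)^{1+N/2}} .
\end{equation}
\end{proposition}

The derivation is in Appendix~\ref{app:floor}. The underlying obstruction, that Hamiltonian flows preserve the volumes of level sets, is well known \cite{Deng2017,Kazandjian2025}. Equation~\eqref{eq:floor} puts it in a form that does not involve the mass. For example, $U_{\rm init}=q^2/2$ and $U_{\rm end}=q^4$ give $|\Theta_0|=(1+\xi^2)^{-1/4}$ and $|\Theta_1|=(1+\xi^2)^{-1/8}$. Taking $\xi^2=2$ yields $\Wd>10^{-3}$ for every protocol. Thus the second-order result of Ref.~\cite{Ishida2021} cannot be extended to general potentials within the HJE.

\subsection{Finitely differentiable potentials}

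We turn to the KJE, beginning with its exactness.

\begin{proposition}
\label{prop:JE}
Suppose that the components of $\omega$ are rationally independent. For every $\tau>0$, $L$ is a bounded function of $x_0$, and every continuous $\psi$ satisfies
\begin{equation}
\label{eq:JEpsi}
\av{e^{-W}\psi(x(L))}=\frac{1}{Z_0}\int\rho_1\psi\,\dd x .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:JE}. The hypothesis holds for the fixed direction, and almost surely for the random one. With $\psi=1$ we obtain the Jarzynski equality. Equation~\eqref{eq:JEpsi} also gives
\begin{equation}
\Big|\av{\psi(x(L))}-\int f_1\psi\,\dd x\Big|\le\sqrt{\V}\,\sup|\psi| .
\end{equation}
Hence every bound on $\V$ below also shows that the unweighted end point is nearly an equilibrium sample of the target.

\begin{theorem}
\label{thm:upper}
Let $N\ge2$ and $s\ge1$. There is $C=C(N,s)$ such that, for all $\rho_0,\rho_1\in\mathcal C(s,M)$ and $\tau\ge CM^C$, the KJE with the random direction satisfies $L\le2M\tau$ and
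\begin{equation}
\Wd\le e\,\V\le CM^C\,\tau^{-(2s+N)/(N-1)} .
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:rough}--\ref{app:upper}. The dynamics does not depend on $s$, so one estimator attains all these rates. The exponent $\kappa$ always exceeds the Langevin value $1$. It exceeds the harmonic value $2$ exactly when $s>N/2-1$, which covers every $C^1$ target in two and three dimensions. The constants depend polynomially on $M$ and do not involve a mixing time or a lower bound on $\rho$.

The exponent has a simple interpretation. A trajectory of length of order $\tau$ averages out all Fourier modes with $|k|\le K$. The remaining modes have squared norm $O(K^{-2s})$, and each is resonant with the random direction with probability $O(K^{-N})$. The product is $O(\tau^{-\kappa})$. The work of the proof is to show that the coupling between $\lambda$ and $x$ in Eq.~\eqref{eq:KJE} costs only a constant factor.

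\subsection{Optimality}

Next, we show that no other dynamics has a better exponent. Fix $\rho_0$. A \emph{local estimator of length $\mathcal L$} assigns to each target $\rho_1$ and each random seed a curve in $\T^N$ of length at most $\mathcal L$ and a number $\hat Z$. The law of the seed does not depend on the target. We require that, for a fixed seed, the curve and $\hat Z$ remain unchanged when $\rho_1$ is modified outside a neighborhood of the curve, for any such neighborhood.

This definition allows adaptive paths, auxiliary variables, derivatives of any order, and arbitrary computation. It also allows several trajectories, including those used for training, because they can be joined by segments of length at most $\sqrt N$. Under the assumptions of Theorem~\ref{thm:upper}, the KJE is local with $\mathcal L=2M\tau$.

\begin{theorem}
\label{thm:lower}
Let $N\ge2$, $s\ge1$, $\rho_*\in\mathcal C(s,M)$, and $\varepsilon>0$. There is $c>0$ with the following property. For every $\mathcal L\ge1$ and every local estimator of length $\mathcal L$, some $\rho_1\in\mathcal C(s,2M)$ with $\|\rho_1-\rho_*\|_{C^s}\le\varepsilon$ satisfies
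\begin{equation}
\av{|\hat Z/Z_1-1|}^2\ge c\,\mathcal L^{-(2s+N)/(N-1)} .
\end{equation}
If $\hat Z=Z_0e^{-W}$ obeys the Jarzynski equality, the same lower bound holds for $\V$ and for $2\Wd$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Theorems~\ref{thm:upper} and \ref{thm:lower} match with no logarithmic gap. Since $\rho_*$ may come from a harmonic potential, Theorem~\ref{thm:lower} also limits the zero-variance part of Ref.~\cite{Ishida2021}. For $N\ge2$, no local estimator of finite length has zero error on a whole $C^s$ neighborhood of a harmonic target.

\subsection{Smooth potentials}

For smooth targets the direction need not be random, and the error is small on every trajectory. We write $\hat\varphi(k)$ for the Fourier coefficients of $\varphi$.

\begin{theorem}
\label{thm:smooth}
Let $N\ge1$. For the KJE with the fixed direction and all sufficiently large $\tau$, we have $L\le C\tau$ and the following bounds.

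(a) If $\rho_0,\rho_1\in C^\infty(\T^N)$, then $\sup_{x_0}|W-\Delta F|\le C_n\tau^{-n}$ for every $n$.

(b) If $\sum_k|\hat\rho_i(k)|e^{b|k|^{1/\alpha}}<\infty$ for $i=0,1$ with some $b>0$ and $\alpha\ge1$, then
\begin{equation}
\label{eq:stretched}
\sup_{x_0}|W-\Delta F|\le C\exp\!\big(-c\,\tau^{1/[\alpha(N-1)+2]}\big).
\end{equation}

(c) If $N=1$, then $\sup_{x_0}|W-\Delta F|\le Ce^{-c\sqrt\tau}$ for all $C^1$ Boltzmann factors.

In each case, $\Wd$ and $\V$ are at most a constant times the square of the bound. The constants depend on $\rho_0$ and $\rho_1$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. Part (a) applies to all pairs of potentials on $\R^N$ whose Boltzmann factors are Schwartz functions. Under (b), a single trajectory of duration polynomial in $\log(1/\varepsilon)$ gives $\Delta F$ to within $\varepsilon$. As in Ref.~\cite{Ishida2021}, the family of Hamiltonians is fixed here and only the switching time varies.

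\subsection{High dimensions}

The constants above depend on $N$. For bounded potentials, second order can be obtained without this dependence. We draw $\omega$ from the standard Gaussian distribution on $\R^N$, which is the thermal velocity distribution of the HJE with unit mass, and define
\begin{equation}
\mathcal B\coloneqq\sum_{k\ne0}\frac{|\hat f_1(k)-\hat f_0(k)|}{|k|}.
\end{equation}

\begin{theorem}
\label{thm:dimfree}
Suppose that $1/M\le\rho_0,\rho_1\le M$ and $\mathcal B<\infty$, and let $0<\delta<1$. With probability at least $1-\delta$ over $\omega$, the KJE with that $\omega$ satisfies, for all $\tau>0$,
\begin{equation}
L\le M\tau,\qquad \Wd+\V\le C(M)\,\frac{\mathcal B^2}{\delta^2\tau^2},
\end{equation}
where $C(M)$ does not depend on $N$.
\end{theorem}

The proof is in Appendix~\ref{app:dimfree}. For example, let both potentials be trigonometric polynomials whose Fourier coefficients have absolute sum at most $u$. Then we may take $M=e^{u}$, and $\mathcal B\le2e^{2u}$, whatever the dimension and the wave vectors.

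\section{Model systems}
\label{sec:models}

In this section, we apply the theorems to the systems that were simulated in Ref.~\cite{Ishida2021}. We report no new simulations. Suppose that $e^{-U}$ extends holomorphically to a neighborhood of $\{q+iy:|y|\le1\}$ and satisfies there
\begin{equation}
\label{eq:strip}
|e^{-U(q+iy)}|\le Ce^{-c|q|}.
\end{equation}
We show in Appendix~\ref{app:models} that the function in Eq.~\eqref{eq:compact} then satisfies the hypothesis of Theorem~\ref{thm:smooth}(b) with $\alpha=3$. If both end potentials obey Eq.~\eqref{eq:strip}, the KJE thus has
\begin{equation}
\label{eq:models}
\Wd+\V\le C\exp\!\big(-c\,\tau^{1/(3N-1)}\big)
\end{equation}
for large $\tau$.

\subsection{Harmonic potentials, Gaussian mixtures, and the polymer chain}

If $U$ is quadratic with a positive definite Hessian, then $\operatorname{Re}U(q+iy)\ge U(q)-C$ for $|y|\le1$, so Eq.~\eqref{eq:strip} holds. The condition is also preserved under finite sums of Boltzmann factors. Equation~\eqref{eq:models} therefore covers any transport, scaling, and rotation of harmonic potentials, any finite Gaussian mixture, and the stretched Rouse chain. For parallel transport it improves on the $\tau^{-2}$ envelope of the HJE, although it does not give exact zeros.

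\subsection{Double-well potential}

Let $U_{\rm init}=q^2/2$ and $U_{\rm end}=\gamma q^4-q^2$ with $\gamma>0$. The critical points of $U_{\rm end}$ are nondegenerate, with values $-1/(4\gamma)$ and $0$. The method of stationary phase gives
\begin{equation}
\sqrt\xi\,\Theta_1(\xi)=b_1e^{-i\xi/(4\gamma)}+b_2+o(1)\qquad(\xi\to\infty)
\end{equation}
with $b_1b_2\ne0$. Its modulus has no limit, whereas $\sqrt\xi\,|\Theta_0(\xi)|\to1$. The right-hand side of Eq.~\eqref{eq:floor} is therefore positive, so the decrease of the HJE error observed in Ref.~\cite{Ishida2021} cannot continue to zero. For the KJE, Theorem~\ref{thm:smooth}(c) gives $|W-\Delta F|\le Ce^{-c\sqrt\tau}$ on every trajectory.

\subsection{Multimodal distribution}

The remaining target has $e^{-U_{\rm end}}=\sum_j\exp(-\cosh|q-\mu_j|)$. It suffices to consider one term with $\mu_j=0$. For $z=q+iy$ and $w^2=z\cdot z$, the function $\cosh w$ is entire in $z$. Moreover, $|\operatorname{Im}w|\le|y|$ and $(\operatorname{Re}w)^2\ge|q|^2-|y|^2$. For $|y|\le1$ this gives $\operatorname{Re}\cosh w\ge\frac12\cosh\operatorname{Re}w$, and Eq.~\eqref{eq:strip} follows. Thus Eq.~\eqref{eq:models} holds for any number and arrangement of peaks.

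\section{Concluding remarks}

We have shown that deterministic virtual trajectories accelerate the Jarzynski estimator far beyond harmonic potentials. A quadratic kinetic energy with a time-dependent mass leaves an error floor. With the Hamiltonian in Eq.~\eqref{eq:hamiltonian}, the floor disappears, and the variance and dissipated work decay with the optimal exponent $(2s+N)/(N-1)$. For smooth potentials they decay faster than any power.

These results have limits. They concern the exact continuous dynamics, and path length is measured in the torus coordinates. Apart from Theorem~\ref{thm:dimfree}, the constants grow with $N$, and for an extensive system $M$ is itself typically exponential in $N$. We therefore do not claim that the KJE replaces annealing for large molecular systems. We also do not claim that the exponent in Eq.~\eqref{eq:stretched} is sharp. A natural next step is to combine the present motion in a few slow coordinates with stochastic dynamics in the others.

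\appendix

\section{$\Wd$ of the HJE for general potentials}
\label{app:floor}

We prove Proposition~\ref{prop:floor}. In equilibrium, the kinetic energy is independent of the position and has characteristic function $(1-i\xi)^{-N/2}$, whatever the mass. By Liouville's theorem, the final point weighted by $e^{-\sigma}$ has the final equilibrium distribution. Since $H(\tau)=H(0)+\Delta F+\sigma$, we obtain
\begin{equation}
(1-i\xi)^{-N/2}\big[\Theta_1(\xi)-e^{i\xi\Delta F}\Theta_0(\xi)\big]
=\big\langle e^{i\xi[H(0)+\Delta F]}\big(e^{(-1+i\xi)\sigma}-1\big)\big\rangle .
\end{equation}
Writing $e^{(-1+i\xi)\sigma}-1=(-1+i\xi)\int_0^\sigma e^{(-1+i\xi)u}\dd u$ shows that its modulus is at most $\sqrt{1+\xi^2}\,|e^{-\sigma}-1|$. Hence
\begin{equation}
\av{|e^{-\sigma}-1|}\ge(1+\xi^2)^{-1/2-N/4}\,\big||\Theta_1(\xi)|-|\Theta_0(\xi)|\big| .
\end{equation}
The square of the left-hand side is at most $\V$, and it is at most $2\Wd$ by Eq.~\eqref{eq:compare}.

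\section{Jarzynski equality and a residual bound for the KJE}
\label{app:JE}

We prove Proposition~\ref{prop:JE} and derive the estimate on which the upper bounds rest. The direction $\omega$ is fixed and has rationally independent components.

Extend $\Lambda$ by constants outside $[0,1]$. Then $(\omega,\rho/\tau)$ is a $C^1$ vector field on $\T^N\times\R$, and we denote its flow by $\Phi_\ell$. We have $\rho\ge\min(\rho_0,\rho_1)$, which is a continuous function with a positive integral. By Weyl's theorem, the averages of such a function along $x_0+\ell\omega$ converge to its integral uniformly in $x_0$. Every orbit therefore crosses the slab $0\le\lambda\le1$ within a bounded range of $\ell$, both forward and backward. In particular, $L$ is bounded.

The divergence of the field is $\partial_\lambda\rho/\tau=-\dd W/\dd\ell$. By Liouville's formula, the map $\Psi(x_0,\ell)=\Phi_\ell(x_0,0)$ has Jacobian determinant $\tau^{-1}\rho_0(x_0)e^{-W(\ell)}$. Consider $\Psi$ on the open set where $\rho_0(x_0)>0$ and $0<\ell<L(x_0)$. Its values lie in $\T^N\times(0,1)$. It is injective, because $\ell$ is the first parameter at which the backward orbit of $\Psi(x_0,\ell)$ reaches $\lambda=0$. It misses only points whose backward orbit arrives at a zero of $\rho_0$. These lie in the $C^1$ image of a null set and so form a null set. A change of variables now gives, for continuous $\varphi$,
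\begin{equation}
\label{eq:occupation}
\frac{Z_0}{\tau}\Big\langle\int_0^Le^{-W(\ell)}\varphi(x(\ell),\lambda(\ell))\,\dd\ell\Big\rangle
=\int_0^1\!\!\int\varphi\,\dd x\,\dd\lambda .
\end{equation}

For any $G\in C^1(\T^N\times[0,1])$, Eq.~\eqref{eq:KJE} gives
\begin{equation}
\label{eq:transport}
\frac{\dd}{\dd\ell}\big[e^{-W(\ell)}G(x(\ell),\lambda(\ell))\big]=\frac{e^{-W(\ell)}R}{\tau},
\qquad R\coloneqq\partial_\lambda(\rho G)+\tau\partial_\omega G .
\end{equation}
Take $G=\psi(x)$ with $\psi\in C^1$, integrate in $\ell$, and apply Eq.~\eqref{eq:occupation}. The result is
\begin{equation}
Z_0\av{e^{-W}\psi(x(L))}-\int\rho_0\psi\,\dd x=\int(\rho_1-\rho_0)\psi\,\dd x,
\end{equation}
which is Eq.~\eqref{eq:JEpsi}. Continuous $\psi$ follow by uniform approximation.

\begin{lemma}
\label{lem:residual}
Let $G\in C^1$ satisfy $G(\cdot,0)=1/Z_0$ and $G(\cdot,1)=1/Z_1$, and put $A\coloneqq\sup_{x_0}Z_0\tau^{-1}\int_0^Le^{-W(\ell)}\dd\ell$. Then
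\begin{equation}
\label{eq:residual}
|e^{-\sigma}-1|\le A\sup|R|,\qquad \V\le A\int_0^1\!\!\int R^2\,\dd x\,\dd\lambda .
\end{equation}
The second bound also holds if $G$ is only a $C^1$ function of $\lambda$ with values in $L^2(\T^N)$, has the same boundary values, and satisfies $\partial_\omega G\in L^2(\T^N\times[0,1])$.
\end{lemma}

\begin{proof}
Integrating Eq.~\eqref{eq:transport} gives $e^{-\sigma}-1=Z_0\tau^{-1}\int_0^Le^{-W(\ell)}R\,\dd\ell$, which implies the first bound. The Cauchy--Schwarz inequality gives $(e^{-\sigma}-1)^2\le AZ_0\tau^{-1}\int_0^Le^{-W(\ell)}R^2\dd\ell$. Averaging with Eq.~\eqref{eq:occupation} yields the second. For the last statement, apply this to the truncated Fourier series of $G$ in $x$. The truncations have the same boundary values, and their residuals converge to $R$ in $L^2$.
\end{proof}

\section{Path length and a rough bound on the work}
\label{app:rough}

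We use Jackson's theorem in the following form \cite{Nikolskii1975}. For $\varphi\in C^s(\T^N)$ and $y>0$, there is a trigonometric polynomial $\varphi_y$ with wave vectors $|k|\le y$ and the same mean as $\varphi$ such that
\begin{equation}
\label{eq:jackson}
\|\varphi-\varphi_y\|_\infty\le C(N,s)\,y^{-s}\|\varphi\|_{C^s}.
\end{equation}
We also write
\begin{equation}
\label{eq:a}
\rho/Z_\lambda=(1-a)f_0+af_1,\qquad a(\lambda)\coloneqq\Lambda(\lambda)Z_1/Z_\lambda .
\end{equation}
For $\rho_0,\rho_1\in\mathcal C(1,M)$ we have $1/M\le Z_\lambda\le M$. Hence each derivative of $a$, $Z_\lambda$, and $1/Z_\lambda$ is bounded by a polynomial in $M$.

\begin{lemma}
\label{lem:rough}
Given $N$ and $c>0$, there is $C$ with the following property. Suppose that $\rho_0,\rho_1\in\mathcal C(1,M)$, that $\tau\ge CM^C$, and that $|k\cdot\omega|\ge c|k|^{-N}$ for $0<|k|\le CM^C$. Then every trajectory satisfies
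\begin{equation}
L\le2M\tau,\qquad \big|W(\ell)+\log(Z_{\lambda(\ell)}/Z_0)\big|\le1\quad(0\le\ell\le L).
\end{equation}
Consequently $|\sigma|\le1$ and $A\le6M^2$.
\end{lemma}

\begin{proof}
For a function $v(\lambda)$, put $\|v\|_{C^1}=\|v\|_\infty+\|v'\|_\infty$. Let $\Gamma\ge1$ be a polynomial in $M$ that bounds this norm for $a$, $1-a$, and $Z_\lambda a'$. Set $\eta=1/(12M\Gamma)$.

Apply Eq.~\eqref{eq:jackson} to $f_i$ with $s=1$ and $y$ a large constant times $M^2/\eta$. Inverting $\partial_\omega$ on the nonconstant part of the polynomial gives
\begin{equation}
f_i-1=\partial_\omega\chi_i+e_i,\qquad\|e_i\|_\infty\le\eta,\qquad\|\chi_i\|_\infty\le C'y^{2N}\le\eta\tau .
\end{equation}
Here we used the hypotheses on $\omega$ and $\tau$, with $C$ large. Since $\lambda(\ell)$ is monotone and stays in $[0,1]$, integration by parts yields
\begin{equation}
\label{eq:ibp}
\Big|\frac1\tau\int_0^\ell v(\lambda)(f_i-1)\,\dd\ell'\Big|\le\eta\|v\|_{C^1}\Big(2+\frac\ell\tau\Big).
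\end{equation}
Equations~\eqref{eq:KJE} and \eqref{eq:a} give the identities
\begin{align}
\int_0^{\lambda(\ell)}\frac{\dd\lambda}{Z_\lambda}
&=\frac\ell\tau+\frac1\tau\int_0^\ell\big[(1-a)(f_0-1)+a(f_1-1)\big]\dd\ell',\\
W(\ell)+\log\frac{Z_{\lambda(\ell)}}{Z_0}
&=-\frac1\tau\int_0^\ell Z_\lambda a'\big[(f_1-1)-(f_0-1)\big]\dd\ell' .
\end{align}
By Eq.~\eqref{eq:ibp}, the first implies $\ell/\tau\le M+(2+\ell/\tau)/(6M)$, so $\ell/\tau\le2M$. The second is then at most $(2+2M)/(6M)<1$ in absolute value. Finally, $Z_0e^{-W(\ell)}\le eM$ gives $A\le2eM^2\le6M^2$.
\end{proof}

\section{Adiabatic expansion}
\label{app:expansion}

We construct a function $G$ with a small residual. Choose a symmetric set $\mathcal R$ of nonzero wave vectors, which we call resonant, and let $P$ be the Fourier projection onto it. Let $D$ multiply the $k$th Fourier coefficient by $(2\pi i\tau\,k\cdot\omega)^{-1}$ if $k\notin\mathcal R\cup\{0\}$, and by zero otherwise. For $h$ with zero mean, $\tau\partial_\omega Dh=h-Ph$. Define
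\begin{equation}
\label{eq:recursion}
g_0=\frac1{Z_\lambda},\qquad h_j=\partial_\lambda(\rho g_j),\qquad
g_{j+1}=-Dh_j+\frac1{Z_\lambda}\int\rho\,Dh_j\,\dd x .
\end{equation}
In each application below, the terms we use are smooth functions of $\lambda$ with values in $L^2(\T^N)$.

The integral $\int\rho g_j\,\dd x$ equals $1$ for $j=0$ and $0$ for $j\ge1$. Hence every $h_j$ has zero mean, and $\tau\partial_\omega g_{j+1}=Ph_j-h_j$. The residual of $G=g_0+\dots+g_n$ therefore telescopes to
\begin{equation}
\label{eq:R}
R=h_n+\sum_{j=0}^{n-1}Ph_j .
\end{equation}
By Eq.~\eqref{eq:a},
\begin{equation}
\label{eq:h0}
h_0=a'(\lambda)\,\phi(x),\qquad\phi\coloneqq f_1-f_0 .
\end{equation}
This vanishes with all its $\lambda$-derivatives at $\lambda=0$ and $\lambda=1$. By induction the same holds for $g_j$ and $h_j$ with $j\ge1$. Thus $G$ has the boundary values required in Lemma~\ref{lem:residual}.

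\section{$\Wd$ of the KJE for finitely differentiable potentials}
\label{app:upper}

We prove Theorem~\ref{thm:upper}. Constants depend only on $N$ and $s$, and $\|\cdot\|$ is the norm of $L^2(\T^N)$.

\subsection{Small divisors}

If $\omega$ is uniform in the unit ball, $k\cdot\omega$ has a density bounded by $C/|k|$. The probability that Eq.~\eqref{eq:randomdir} fails is therefore at most
\begin{equation}
C\sum_{0<|k|\le K}\big(c_N|k|^{-N-1}+\tau^{-1}K^{1/2}|k|^{-3/2}\big)\le C\big(c_N+\tau^{-1}K^{N-1}\big)=2Cc_N,
\end{equation}
where $C$ depends only on $N$. We fix $c_N$ so that this is at most $1/2$. Conditioning then increases the density of $k\cdot\omega$ by a factor of at most two. For $\tau\ge CM^C$, the cutoff $K$ is so large that Lemma~\ref{lem:rough} applies to every admissible $\omega$.

Take $\mathcal R=\{k\ne0:\tau|k\cdot\omega|<1\}$, and put
\begin{equation}
m_k\coloneqq\min\Big(1,\frac1{\tau|k\cdot\omega|}\Big),\qquad
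\theta_k\coloneqq\min\Big(1,\frac{\max(1,|k|)}{K}\Big).
\end{equation}
For $k\ne0$, the multipliers of $D$ and $P$ are at most $m_k$ in modulus. Equation~\eqref{eq:randomdir} implies
\begin{equation}
\label{eq:mdet}
m_k\le\theta_k^{1/2}\quad(k\ne0),\qquad\theta_k=1\quad(k\in\mathcal R).
\end{equation}
Writing $\mathbb E$ for the average over $\omega$, we claim that
\begin{equation}
\label{eq:mmean}
\mathbb E\,m_k^2\le CK^{-N}\theta_k^{-1},\qquad\mathbb E\,m_k^2\le CK^{-N}|k|\qquad(k\ne0).
\end{equation}
Indeed, the density bound gives $\mathbb E\,m_k^2\le C/(\tau|k|)\le CK^{-N}K/|k|$. This proves the first inequality, and also the second when $|k|>K$. For $|k|\le K$, we integrate $(\tau\,k\cdot\omega)^{-2}$ over $|k\cdot\omega|\ge c_N|k|^{-N}$ and obtain
\begin{equation}
\mathbb E\,m_k^2\le C\tau^{-2}|k|^{N-1}\le CK^{2-2N}K^{N-2}|k|=CK^{-N}|k| .
\end{equation}

\subsection{Weighted norms}

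For $r\ge0$, define
\begin{equation}
w_r(k)\coloneqq\theta_k^r+K^{-s},\qquad\|h\|_{(r)}^2\coloneqq\sum_kw_r(k)^2|\hat h(k)|^2 .
\end{equation}
The term $K^{-s}$ is what allows us to use exponents $r>s$. Equation~\eqref{eq:mdet} gives
\begin{equation}
\label{eq:DP}
\|Ph\|\le\|h\|_{(r)},\qquad\|Dh\|_{(r')}\le\|h\|_{(r)}\quad\text{if }r'\ge\max(0,r-\tfrac12).
\end{equation}

\begin{lemma}
\label{lem:product}
Let $0\le r\le s+1$ and $|r-s|\ge1/4$. Then $\|\varphi h\|_{(r)}\le C\|\varphi\|_{C^s}\|h\|_{(r)}$, uniformly in $K\ge1$.
\end{lemma}

\begin{proof}
Let $\Pi_0$ project onto $|k|\le1$, and let $\Pi_j$ project onto $2^{j-1}<|k|\le2^j$ for $j\ge1$. Put $\Pi_{-1}=0$ and $\tilde\Pi_j=\Pi_{j-1}+\Pi_j+\Pi_{j+1}$. For $y=2^{j-2}$, the polynomial in Eq.~\eqref{eq:jackson} satisfies $\Pi_j(\varphi_yh)=\Pi_j(\varphi_y\tilde\Pi_jh)$. Hence
\begin{equation}
\label{eq:dyadic}
\|\Pi_j(\varphi h)\|\le C\|\varphi\|_{C^s}\big(\|\tilde\Pi_jh\|+2^{-sj}\|h\|\big).
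\end{equation}
On the wave vectors retained by $\tilde\Pi_j$, the weight $w_r(k)$ is comparable to $w_{r,j}\coloneqq\min(1,2^j/K)^r+K^{-s}$. Multiply Eq.~\eqref{eq:dyadic} by $w_{r,j}$, square, and sum over $j$. The first term in parentheses contributes at most $C\|h\|_{(r)}^2$. For the second, we sum geometric series, using $|r-s|\ge1/4$, and find
\begin{equation}
\sum_{j\ge0}w_{r,j}^2\,2^{-2sj}\le C(K^{-2r}+K^{-2s})\le Cw_r(0)^2 .
\end{equation}
Since $w_r(0)$ is the smallest weight, $w_r(0)\|h\|\le\|h\|_{(r)}$, which completes the proof.
\end{proof}

\subsection{Estimate of the residual}

Put $r_j=\max(0,s+\frac54-\frac j2)$ for $j\ge1$, and $n=\lceil2s+\frac52\rceil$. Every $r_j$ satisfies the hypothesis of Lemma~\ref{lem:product}, and $r_n=0$. With $\phi$ as in Eq.~\eqref{eq:h0}, define the random number
\begin{equation}
B^2\coloneqq\sum_{k\ne0}w_{r_1}(k)^2m_k^2|\hat\phi(k)|^2 .
\end{equation}
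Equation~\eqref{eq:jackson} gives $\|\Pi_j\phi\|\le CM^22^{-sj}$. We apply the two bounds in Eq.~\eqref{eq:mmean} to the two terms of the weight. Since $2r_1-1=2s+\frac12$ and $2s>1$, we obtain
\begin{align}
\mathbb E B^2&\le CK^{-N}\sum_{k\ne0}\big(\theta_k^{2s+1/2}+K^{-2s}|k|\big)|\hat\phi(k)|^2\nonumber\\
&\le CM^4K^{-N}\sum_{j\ge0}\big[\min(1,2^j/K)^{2s+1/2}+K^{-2s}2^j\big]2^{-2sj}
\le CM^4K^{-2s-N}.
\label{eq:EB}
\end{align}

It remains to bound $R$ by $B$ for each admissible $\omega$. By definition, $\|P\phi\|\le B$ and $\|D\phi\|_{(r_1)}\le B$. We claim that
\begin{equation}
\label{eq:induction}
\sup_\lambda\|\partial_\lambda^ig_j\|_{(r_j)}\le CM^CB\qquad(1\le j\le n,\quad0\le i\le n+1-j).
\end{equation}
The constant function $\int\rho u\,\dd x$ has $\|\cdot\|_{(r)}$ norm at most $\|\rho u\|_{(r)}$. By Lemma~\ref{lem:product} and the Leibniz rule, the map $u\mapsto-u+Z_\lambda^{-1}\int\rho u\,\dd x$ therefore increases such bounds by a factor of at most $CM^C$. Applying it to $Dh_0=a'D\phi$ proves the case $j=1$.

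If Eq.~\eqref{eq:induction} holds for $j$, Lemma~\ref{lem:product} gives the same bound for $\|\partial_\lambda^ih_j\|_{(r_j)}$ with $i\le n-j$. For $j<n$, Eq.~\eqref{eq:DP} transfers it to $\|\partial_\lambda^iDh_j\|_{(r_{j+1})}$, and the map above gives the case $j+1$. This proves the claim.

In particular, $\|Ph_j\|\le CM^CB$ for all $j<n$, and $\|h_n\|\le\|h_n\|_{(0)}\le CM^CB$. Equation~\eqref{eq:R} then gives $\sup_\lambda\|R\|\le CM^CB$. Combining Lemmas~\ref{lem:residual} and \ref{lem:rough} with Eq.~\eqref{eq:EB}, we conclude that
\begin{equation}
\V\le CM^C\,\mathbb EB^2\le CM^CK^{-2s-N}\le CM^C\tau^{-\kappa}.
\end{equation}
Finally, $|\sigma|\le1$ and Eq.~\eqref{eq:compare} give $\Wd\le e\V$.

\section{Lower bound for local estimators}
\label{app:lower}

We prove Theorem~\ref{thm:lower}. Choose a closed cube of side $d_0\le1/2$ on which $\rho_*>0$. Divide it into $J=n^N$ closed cells $y_j+[0,d]^N$ with $d=d_0/n$. Fix a nonzero, nonnegative $\varphi\in C_c^\infty((0,1)^N)$. For $\zeta\in\{-1,1\}^J$, put
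\begin{equation}
\rho^\zeta(x)=\rho_*(x)+\varepsilon'd^s\sum_{j=1}^J\zeta_j\,\varphi\Big(\frac{x-y_j}{d}\Big).
\end{equation}
The supports are disjoint, so $\|\rho^\zeta-\rho_*\|_{C^s}\le C\varepsilon'$ uniformly in $n$ and $\zeta$. We fix $\varepsilon'>0$ so small that every $\rho^\zeta$ lies in $\mathcal C(s,2M)$ and within $\varepsilon$ of $\rho_*$. Its partition function is
\begin{equation}
Z^\zeta=\int\rho_*\,\dd x+c_1d^{s+N}\sum_j\zeta_j,\qquad c_1=\varepsilon'\int\varphi\,\dd x .
\end{equation}

A curve of length at most $\mathcal L$ can be cut into at most $2\mathcal L/d+1$ pieces of length at most $d/2$. Each piece meets at most $2^N$ cells. If $n=\lceil C\mathcal L^{1/(N-1)}\rceil$ with $C$ large, the curve therefore meets at most $J/2$ cells.

Fix the seed, and let $I(\zeta)$ be the set of cells met by the curve for the target $\rho^\zeta$. If $\zeta'$ agrees with $\zeta$ on $I(\zeta)$, the two targets agree on a neighborhood of that curve. By locality, they produce the same curve and the same $\hat Z$, so $I(\zeta')=I(\zeta)$. Thus $\{-1,1\}^J$ is partitioned into subcubes on which $\hat Z$ is constant, each having $J'\ge J/2$ free signs.

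Let $\zeta$ be uniform, and let $S$ be the sum of the free signs on one subcube. By symmetry and convexity, $\mathbb E|S-u|\ge\mathbb E|S|$ for every constant $u$. Since $\mathbb ES^2=J'$ and $\mathbb ES^4\le3J'^2$, H\"older's inequality gives $\mathbb E|S|\ge\sqrt{J'/3}$. Hence the average of $|\hat Z-Z^\zeta|$ over $\zeta$ is at least
\begin{equation}
c_1d^{s+N}\sqrt{J/6}\ge c\,n^{-s-N/2}\ge c\,\mathcal L^{-\kappa/2}.
\end{equation}
We average over the seed and select a $\zeta$ whose mean error is at least the overall average. Dividing by $Z^\zeta\le2M$ and squaring proves the first statement. The second follows from the Cauchy--Schwarz inequality and Eq.~\eqref{eq:compare}.

\section{$\Wd$ of the KJE for smooth potentials}
\label{app:smooth}

We prove Theorem~\ref{thm:smooth}. By Eq.~\eqref{eq:dioph}, Lemma~\ref{lem:rough} applies for large $\tau$, so $L\le C\tau$ and $|\sigma|\le1$. Take $\mathcal R$ empty, so that $R=h_n$. The operator $D$ preserves $C^\infty$, and for $N=1$ it maps continuous functions to $C^1$ functions. Hence $G$ is $C^1$ in all three cases, and Lemma~\ref{lem:residual} gives
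\begin{equation}
\label{eq:supbound}
|\sigma|\le e\,|e^{-\sigma}-1|\le C\sup|h_n|,
\end{equation}
with $C$ independent of $n$. Once $\sigma$ is bounded as claimed, the bounds on $\V$ and $\Wd$ follow from Eq.~\eqref{eq:compare}.

For (a), Eq.~\eqref{eq:recursion} shows that $h_n$ is $\tau^{-n}$ times a smooth function that does not depend on $\tau$. This proves the claim.

For (b), we track the dependence on $n\ge1$. The ramp $\Lambda$ is of Gevrey class two, as is the reciprocal of any positive function of that class on $[0,1]$. Hence, for some $C_0\ge1$, the $i$th derivatives of $\Lambda$ and $1/Z_\lambda$ are bounded by $C_0^{i+1}(i!)^2$. Put $d=1/(4C_0n)$. For $0\le\beta\le b$ and $0\le m\le n+1$, define
\begin{equation}
\|h\|_{\beta,m}\coloneqq\sup_\lambda\sum_{i=0}^m\frac{d^i}{i!}\sum_ke^{\beta|k|^{1/\alpha}}|\partial_\lambda^i\hat h(k,\lambda)| .
\end{equation}
This norm is submultiplicative, by the Leibniz rule and the subadditivity of $|k|^{1/\alpha}$. Taking the mean over $x$ does not increase it. For $i\le n+1\le2n$ we have $d^iC_0^i\,i!\le2^{-i}$, so the norms of $\rho$ and $1/Z_\lambda$ are bounded independently of $n$. In addition,
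\begin{equation}
\|\partial_\lambda h\|_{\beta,m-1}\le\frac md\|h\|_{\beta,m}\le Cn^2\|h\|_{\beta,m},\qquad
\|Dh\|_{\beta-b/n,m}\le\frac{Cn^{\alpha(N-1)}}{\tau}\|h\|_{\beta,m}.
\end{equation}
The second inequality, for $\beta\ge b/n$, uses Eq.~\eqref{eq:dioph} and $\sup_{y>0}y^{N-1}e^{-by^{1/\alpha}/n}\le Cn^{\alpha(N-1)}$.

Set $\beta_j=b(1-j/n)$ and $\nu=\alpha(N-1)+2$. Equation~\eqref{eq:recursion} now gives
\begin{equation}
\|g_{j+1}\|_{\beta_{j+1},n-j}\le C_1\tau^{-1}n^{\nu}\,\|g_j\|_{\beta_j,n+1-j}\qquad(0\le j<n),
\end{equation}
with $C_1$ independent of $n$, $j$, and $\tau$. Choose $n=\lfloor(\tau/eC_1)^{1/\nu}\rfloor$. Then $\|g_n\|_{0,1}\le Ce^{-n}$, and therefore $\sup|h_n|\le Cn^2e^{-n}$. Together with Eq.~\eqref{eq:supbound}, this proves Eq.~\eqref{eq:stretched}.

For (c), a $C^1$ function on the circle has absolutely summable Fourier coefficients, and $\|Dh\|_{0,m}\le\tau^{-1}\|h\|_{0,m}$. The same argument applies with $b=0$ and $\nu=2$.

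\section{$\Wd$ of the KJE in high dimensions}
\label{app:dimfree}

We prove Theorem~\ref{thm:dimfree}. The components of $\omega$ are almost surely rationally independent. Since $\rho\ge1/M$, Eq.~\eqref{eq:KJE} gives $L\le M\tau$ and $|W(\ell)|\le\int|\partial_\lambda\rho|\rho^{-1}\dd\lambda\le M^2$. Thus $A$ and $|\sigma|$ are bounded in terms of $M$ alone.

Take $\mathcal R$ empty and $n=1$, and put $Y^2=\sum_{k\ne0}|\hat\phi(k)|^2(k\cdot\omega)^{-2}$. If $Y<\infty$, then $D\phi$ has $L^2$ norm $Y/(2\pi\tau)$, and
\begin{equation}
R=h_1=-\partial_\lambda\Big[\rho\,a'\Big(D\phi-\frac1{Z_\lambda}\int\rho\,D\phi\,\dd x\Big)\Big]
\end{equation}
has $L^2$ norm at most $C(M)Y/\tau$. Lemma~\ref{lem:residual} and Eq.~\eqref{eq:compare} give $\Wd+\V\le C(M)Y^2/\tau^2$.

The density of $k\cdot\omega$ is at most $1/(\sqrt{2\pi}|k|)$, and $\int_\R\min(1,v^2/u^2)\,\dd u=4v$ for $v\ge0$. For $y>0$, it follows that
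\begin{equation}
\Pr(Y>y)\le\mathbb E\min\Big(1,\frac{Y^2}{y^2}\Big)
\le\sum_{k\ne0}\mathbb E\min\Big(1,\frac{|\hat\phi(k)|^2}{y^2(k\cdot\omega)^2}\Big)\le\frac{2\mathcal B}{y}.
\end{equation}
Taking $y=2\mathcal B/\delta$ completes the proof, the case $\mathcal B=0$ being trivial.

\section{Fourier decay for the model systems}
\label{app:models}

Assume Eq.~\eqref{eq:strip}, and let $\varphi$ be the function on the torus obtained from $U$ as in Eq.~\eqref{eq:compact}. Cauchy's estimates show that $e^{-U}$ is a Schwartz function, so $\varphi$ is smooth. Fix $x$ in the open unit cube centered at the origin, and put $Q=1+|q|$. The identity
\begin{equation}
\tan\pi(x_j+z)-q_j=\frac{(1+q_j^2)\tan\pi z}{1-q_j\tan\pi z}
\end{equation}
shows that the left-hand side has modulus at most one for complex $|z|\le c'/Q^2$, if $c'$ is a small constant. On this disk, $\varphi$ is holomorphic in $x_j$ and bounded by $CQ^{2N}e^{-cQ}$. Cauchy's estimate gives
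\begin{equation}
|\partial_{x_j}^n\varphi(x)|\le C\,n!\,(Q^2/c')^nQ^{2N}e^{-cQ}\le C^{n+1}(n!)^3 .
\end{equation}
Integrating by parts $n$ times in the direction of the largest $|k_j|$, we obtain $|\hat\varphi(k)|\le C^{n+1}n^{3n}|k|^{-n}$. Choosing $n$ to be a small multiple of $|k|^{1/3}$ gives $|\hat\varphi(k)|\le Ce^{-c|k|^{1/3}}$. This is the hypothesis of Theorem~\ref{thm:smooth}(b) with $\alpha=3$ and any $b<c$.

\end{document}
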